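\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\intr}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fs}{f^\star}
\newcommand{\xs}{x^\star}

\title{The Conjugate Epi-Projection Algorithm:\\
Superlinear, Quadratic and Finite Convergence\\ from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nurminski's conjugate epi-projection algorithm finds the minimal value of a convex function
by successive projections onto the epigraph of its conjugate.
It converges globally and superlinearly, quadratically for sup-quadratic objectives,
and in finitely many steps when the minimum is sharp.
We give a short elementary proof of these results.
All three rates come from one inequality: an iteration multiplies the error by at most
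half the distance from its primal point to the solution set.
The proof does not use differential properties of the conjugate.
It also allows unbounded solution sets, halves the constant in the quadratic estimate,
and bounds the number of steps in the sharp case.
\end{abstract}

\section*{Introduction}

Let $f:E\to\R$ be a convex, possibly nonsmooth, function on a finite-dimensional
Euclidean space. Our subject is the problem
\begin{equation}\label{cop}
f_\star=\min_{x\in E}f(x).
\end{equation}
Its solution set $X_\star$ is assumed throughout to be nonempty. It may be unbounded.

The conjugate epi-projection algorithm for \eqref{cop} goes back to Nurminski's
separating plane methods \cite{nur97}; for implementable versions see \cite{nursha}.
The main result on the exact algorithm is \cite[Theorems 1--4]{nur18}:
convergence is global and superlinear, it is quadratic if $f$ is locally sup-quadratic,
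and it is finite if the minimum is sharp.
The proof in \cite{nur18}, the only one of the whole result known to us,
works with the conjugate $\fs$.
It bounds the error by a difference of directional derivatives of $\fs$ and then
studies this difference in three ways: through upper semicontinuity of $\partial\fs$,
through smoothness of $\fs$, and through local linearity of $\fs$.

The same step occurs in other settings. It is an extrapolated projection \cite{bck},
or circumcentered reflection \cite{crm}, for a line and a convex set.
It is also Newton's step for the distance to that set along the line.
The superlinear rate can therefore be approached through Newton's method for convex
equations \cite[Theorem A.1]{level}, after differentiating the distance and checking
that its root is nondegenerate.
For the other two rates one would still have to carry the assumptions on $f$
over to the distance function.

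Here the assumptions on $f$ are used as they stand.
The projection supplies a subgradient of $f$, and the length of this subgradient is the
altitude of a right triangle whose hypotenuse is the step of the algorithm.
Hence it is at most half the step. Together with the subgradient inequality this gives
\[
\text{new error}\ \le\ \tfrac12\,(\text{distance to }X_\star)\,(\text{old error}),
\]
from which each rate follows in a line or two.

Several ingredients are borrowed.
The projection inequality \eqref{vi}, the subgradient inequality \eqref{sub} and the plan
of bounding the subgradient by the old error are already in \cite{nur18}.
There the bound is asymptotic and its constant depends on the size of $X_\star$.
Comparing a growth condition with a subgradient inequality is standard for the
proximal point method; see \cite{rock76,ferris,grimmer}.
The bound on the primal points in Lemma~\ref{key} is the usual one for Tikhonov
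regularization.
What we add is the observation that the altitude bound \eqref{alt}, used with the
distance to $X_\star$, makes the local analysis of $\fs$ unnecessary.

\section{Notations and Preliminaries}

We write $xy$ for the inner product, $\|x\|$ for the norm, and
$d(x)=\min_{y\in X_\star}\|x-y\|$.
The minimum is attained because $f$ is continuous, so that $X_\star$ is closed.
The conjugate of $f$ and its epigraph are
\[
\fs(g)=\sup_{x}\{gx-f(x)\},\qquad
\epi\fs=\{(\mu,g)\in\R\times E:\ \mu\ge\fs(g)\}.
\]
The set $\epi\fs$ is closed and convex, and $\fs(0)=-f_\star$.

We use two textbook facts. The first is the duality formula \cite[Theorem 12.2]{rock70}
\begin{equation}\label{dual}
f(x)=\sup\{xg-\mu:\ (\mu,g)\in\epi\fs\},\qquad x\in E.
\end{equation}
The second is that the projection $p$ of a point $a$ onto a nonempty closed convex set $C$
satisfies $(p-a)(c-a)\ge\|p-a\|^2$ for all $c\in C$.

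The faster rates require $f$ to grow away from $X_\star$.

\begin{definition}
The function $f$ has quadratic growth with constant $\tau>0$ if, for some $r>0$,
\begin{equation}\label{qg}
f(x)-f_\star\ge\tfrac12\tau\,d(x)^2\quad\text{whenever } d(x)\le r.
\end{equation}
\end{definition}

This covers the locally sup-quadratic functions of \cite{nur18}, with the same $\tau$.
At a solution $\xs$ such a function satisfies
$f(x)-f_\star\ge g(x-\xs)+\frac12\tau\|x-\xs\|^2$
for all $g\in\partial f(\xs)$ and all $x$ near $\xs$.
The choice $g=0$ shows that $\xs$ is isolated in the convex set $X_\star$.
Thus $X_\star=\{\xs\}$, and the same choice gives \eqref{qg}.

\begin{definition}
The function $f$ has a weak sharp minimum with constant $\rho>0$ if
\begin{equation}\label{ws}
f(x)-f_\star\ge\rho\,d(x)\quad\text{for all } x\in E.
\end{equation}
\end{definition}

This condition, used in \cite{ferris}, covers the sharp minimum
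$0\in\intr\partial f(\xs)$ assumed in \cite{nur18}.
Indeed, if $\partial f(\xs)$ contains every $g$ with $\|g\|\le\rho$, then
$f(x)-f_\star\ge\rho\|x-\xs\|\ge\rho\,d(x)$.

\section{Conjugate Epi-Projection Algorithm}

The algorithm starts from any $\xi_0<\fs(0)$ and improves this lower bound on $\fs(0)$
as follows.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm 1} (iteration $k$, given $\xi_k\le\fs(0)$).

\smallskip
\textbf{Project.} Let $(\xi_k+t_k,\,g^k)$ be the point of $\epi\fs$ nearest to $(\xi_k,0)$.
Stop if the two points coincide, that is, if $\xi_k=\fs(0)$.

\smallskip
\textbf{Support-Update.} Put $x^k=-g^k/t_k$ and $\xi_{k+1}=-f(x^k)$.
}}
\end{center}

This is Algorithm 1 of \cite{nur18}, where $t_k$, $g^k$, $x^k$ are written
$\xi_k^p-\xi_k$, $g_p^k$, $x_p^k$.\footnote{The minus sign in $x^k$ is missing from the
algorithm box of \cite{nur18}. It is dictated by the support vector chosen there, and it
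appears in the proofs of Lemma 3 and Theorem 2 of that paper.}
If the algorithm stops, we continue the sequence $\xi_k$ as a constant. We put
\[
\delta_k=\fs(0)-\xi_k,\qquad d_k=d(x^k),
\]
so that $\delta_{k+1}=f(x^k)-f_\star\ge0$ after every update.

\begin{theorem}\label{conv}
Algorithm 1 is well defined, and $\xi_k$ converges monotonically to $\fs(0)=-f_\star$.
\end{theorem}

\begin{proof}
Let $\delta_k>0$. Then $(t_k,g^k)\ne0$, and the projection inequality reads
\begin{equation}\label{vi}
t_k(\mu-\xi_k)+g^kg\ \ge\ t_k^2+\|g^k\|^2>0
\qquad\text{for all }(\mu,g)\in\epi\fs .
\end{equation}
The choice $(\mu,g)=(\fs(0),0)$ gives $t_k\delta_k>0$. So $t_k>0$ and $x^k$ is defined.

The first inequality in \eqref{vi} is an equality at the projection $(\xi_k+t_k,g^k)$.
Dividing by $-t_k$, we see that this point maximizes $x^kg-\mu$ over $\epi\fs$.
By \eqref{dual},
\[
f(x^k)=x^kg^k-\xi_k-t_k,\qquad f(y)\ge yg^k-\xi_k-t_k\quad\text{for all } y\in E.
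\]
Subtraction gives
\begin{equation}\label{sub}
f(x^k)-f(y)\le g^k(x^k-y)\quad\text{for all } y\in E,
\end{equation}
while the formula for $f(x^k)$ and the arithmetic--geometric mean inequality give
\begin{equation}\label{alt}
\delta_k-\delta_{k+1}=\xi_{k+1}-\xi_k=t_k+\frac{\|g^k\|^2}{t_k}\ \ge\ 2\|g^k\|.
\end{equation}

Suppose that the algorithm never stops. The numbers $\delta_k$ are positive and decrease,
so $g^k\to0$ by \eqref{alt}. Fix $\xs\in X_\star$. Since $g^kx^k\le0$,
inequality \eqref{sub} with $y=\xs$ yields $\delta_{k+1}\le-g^k\xs\to0$.
\end{proof}

Inequality \eqref{alt} is the altitude bound from the Introduction.
The triangle has vertices $(\xi_k,0)$, $(\xi_{k+1},0)$ and $(\xi_k+t_k,g^k)$,
with the right angle at the last one.
It leads to the estimate behind all three rates.

\begin{lemma}\label{key}
Every update of Algorithm 1 satisfies
\begin{equation}\label{main}
\delta_{k+1}\ \le\ \tfrac12\,d_k\,(\delta_k-\delta_{k+1})\ \le\ \tfrac12\,d_k\,\delta_k .
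\end{equation}
If the algorithm never stops, then $d_k\to0$.
\end{lemma}

\begin{proof}
Let $y$ in \eqref{sub} be a solution nearest to $x^k$.
Then $\delta_{k+1}\le\|g^k\|\,d_k$, and \eqref{alt} gives \eqref{main}.

Now let $y$ in \eqref{sub} be a fixed solution $\xs$.
Then $0\le t_kx^k(\xs-x^k)$, whence $\|x^k\|\le\|\xs\|$.
So the sequence $x^k$ is bounded.
Its cluster points lie in $X_\star$, because $f(x^k)\to f_\star$ by Theorem~\ref{conv}.
Hence $d_k\to0$.
\end{proof}

The superlinear rate needs no further assumption.

\begin{theorem}\label{super}
There are numbers $\lambda_k\to0$ such that $\delta_{k+1}\le\lambda_k\delta_k$ for all $k$.
\end{theorem}

\begin{proof}
By Lemma~\ref{key} we can take $\lambda_k=d_k/2$, and $\lambda_k=0$ once the algorithm
has stopped.
\end{proof}

A growth condition bounds the left side of \eqref{main} from below in terms of $d_k$.
This gives the other two rates.

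\begin{theorem}\label{quad}
Let $f$ have quadratic growth with constant $\tau$, as it does when it is locally
sup-quadratic with characteristic $\tau$. Then
\[
\delta_{k+1}\le\frac{\delta_k^2}{2\tau}\quad\text{for all sufficiently large }k.
\]
\end{theorem}

\begin{proof}
We may assume that the algorithm never stops, so that $0<d_k\le r$ for large $k$.
For such $k$, \eqref{qg} and \eqref{main} give
$\frac12\tau d_k^2\le\delta_{k+1}\le\frac12d_k\delta_k$.
Thus $d_k\le\delta_k/\tau$, and we substitute this in \eqref{main}.
\end{proof}

\begin{theorem}\label{fin}
Let $f$ have a weak sharp minimum with constant $\rho$; this includes the case of a
sharp minimum. Then $\xi_k=\fs(0)$ for every $k\ge\delta_0/(2\rho)$.
\end{theorem}

\begin{proof}
Let $\delta_k>0$. For each $j<k$ we have $d_j>0$, and \eqref{ws} and \eqref{main} give
$\rho d_j\le\delta_{j+1}\le\frac12d_j(\delta_j-\delta_{j+1})$.
Hence $\delta_j-\delta_{j+1}\ge2\rho$, and summation over $j<k$ yields $\delta_0>2\rho k$.
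\end{proof}

\section*{Conclusion}

Theorems \ref{conv}--\ref{fin} contain Theorems 1--4 of \cite{nur18}, respectively.
Their proofs rest on the subgradient inequality \eqref{sub} and the altitude bound
\eqref{alt}; once these are established, the conjugate plays no further part.
The shorter argument also gives somewhat more.
The solution set need not be bounded, the two faster rates do not require a unique
solution, the constant $\tau^{-1}$ becomes $(2\tau)^{-1}$, and finite termination comes
with an explicit bound.
As in \cite{nur18}, all the estimates count exact projections and say nothing about
the cost of computing them.

\end{document}
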